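\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\HHH}{\mathcal H}
\newcommand{\LLL}{\mathcal L}
\newcommand{\td}{\operatorname{td}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Private Tukey Medians and the Optimality of\\ Coordinate-by-Coordinate Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

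\begin{abstract}
Beimel, Moran, Nissim, and Stemmer [COLT '19] privately find a deep point of a dataset in $\R^d$ by fixing one coordinate at a time. Their method loses about $d^{3/2}$ in Tukey depth, and therefore needs about $d^{5/2}$ records to find an approximate center point. We prove that the loss of $d^{3/2}$ is unavoidable as soon as an individual may hold two points: every $(\eps,\delta)$-differentially private algorithm loses $\Omega(d^{3/2}\sqrt{\log(1/\delta)}/\eps)$ in depth. The hard domain $X$ has $\log^*|X|\le\log^*(d/\eps)+O(1)$, so the bound is tight up to logarithmic factors. With one point per individual we prove a loss of $\Omega(d\log(1/\delta)/\eps)$.

We also show that the exponent $5/2$ is optimal for the class of depth functions to which their analysis applies. We construct a quasi-concave depth function of sensitivity one that satisfies the centerpoint theorem, and for which privately finding any point of positive depth requires $\tilde\Omega(d^{5/2}/\eps)$ records.
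\end{abstract}

\section{Introduction}

A median is one of the basic summaries of a dataset, and a basic tool for combining many estimates into one. When the records describe people, one would like to release it without exposing any of them. The standard way to state this requirement is differential privacy.

\begin{definition}[\citealp{DMNS06,DKMMN06}]\label{def:dp}
Call two databases \emph{neighboring} if one is obtained from the other by replacing a single record. A randomized algorithm $\AAA$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\AAA(S)\in T]\le e^{\eps}\Pr[\AAA(S')\in T]+\delta$
for all neighboring $S,S'$ and all events $T$.
\end{definition}

In $\R^d$, the role of rank is played by \emph{Tukey depth} \citep{Tuk75}. The depth of a point is the number of records that must be deleted to leave it outside the convex hull of the data, and a deepest point is a \emph{Tukey median}. \citet{BMNS19} showed how to privately find a point of depth at least $m/(2d+2)$, given $m=\tilde O(d^{5/2}2^{O(\log^*|X|)}/\eps)$ points from a finite domain $X\subset\R^d$.

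The exponent $5/2$ has three sources. First, the algorithm chooses the $d$ coordinates one after another, and gives up some depth at each of them. Second, the $d$ choices share one privacy budget, which makes each choice less accurate by a factor of $\sqrt d$. The output is therefore about $d^{3/2}$ less deep than the Tukey median. Third, the Tukey median is only guaranteed to have depth $m/(d+1)$, and this has to exceed the loss.

The method has since been used for linear feasibility and for learning halfspaces \citep{KMST20,NTY25}. \citet{AAS26} stated it in full generality: every quasi-concave function of sensitivity one on $\R^d$ can be privately maximized with a loss of about $d^{3/2}$. It is natural to suspect that the product $d\cdot\sqrt d$ is an artifact of treating the coordinates separately. For \emph{concave} functions on a convex body it is, since the exponential mechanism treats all coordinates together and loses only $O(d/\eps)$ \citep{BST14}. To our knowledge, the published lower bounds for these problems under approximate privacy are at most linear in $d$.

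We show that the factors do multiply.

\subsection{Our Results}

In the informal statements below, $\eps\le1$ and $2^{-d}\le\delta\le(\eps/d)^3$. The bounds hold for all algorithms, regardless of running time, even if they only have to succeed with probability $1/10$.

\paragraph{Privately approximating the Tukey median.}
Suppose that the record of an individual consists of one or two points. As before, depth is the number of records that must be deleted. The coordinate-by-coordinate method applies to this setting with the same guarantee, and we prove that it is optimal.

\begin{theorem}[Informal]\label{thm:introPairs}
There is a domain $X\subset\R^d$ of size $2^{\poly(d/\eps)}$ such that, if a record may hold two points of $X$, every $(\eps,\delta)$-differentially private algorithm falls short of the maximum Tukey depth, on some database, by
$\Omega\bigl(d^{3/2}\sqrt{\log(1/\delta)}/\eps\bigr)$.
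\end{theorem}

The upper bound exceeds this by a factor of only $\log(1/\delta)\cdot2^{O(\log^*(d/\eps))}$. With one point per record, our construction shows that the loss can be reduced by at most a factor of about $\sqrt d$.

\begin{theorem}[Informal]\label{thm:introSingle}
If every record is a single point, there is a domain of size $2^{\poly(d)}$ over which the loss is $\Omega(d\log(1/\delta)/\eps)$.
\end{theorem}

\citet{BMNS19} proved a lower bound of the same form on the \emph{number of records}. The maximum depth in their hard databases is only $O(m/d)$, so the loss implied by those databases does not grow with $d$.

\paragraph{The sample complexity of center points.}
The analysis of \citet{BMNS19} uses four properties of Tukey depth. It is quasi-concave, it has sensitivity one, its maximum is attained in a known finite set, and this maximum is at least $m/(d+1)$. These properties do not permit any exponent below $5/2$.

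\begin{theorem}[Informal]\label{thm:introSample}
There is a function with these four properties, on databases of $m=\tilde\Omega(d^{5/2}/\eps)$ records, for which no $(\eps,\delta)$-differentially private algorithm finds a point of positive value. The finite set has size $2^{\poly(d/\eps)}$.
\end{theorem}

We point out what these theorems leave open. The function in Theorem~\ref{thm:introSample} is not Tukey depth, so an algorithm that uses more geometry may find ordinary center points from fewer records. For the Tukey median with one point per record, a gap between $d$ and $d^{3/2}$ remains. Finally, the hard databases in Theorems~\ref{thm:introPairs} and~\ref{thm:introSingle} are exponentially large. This does not affect the comparison with the upper bound, whose loss is independent of the database size. For general quasi-concave functions we obtain the loss $\Omega(d^{3/2}/\eps)$ with databases of polynomial size (Theorem~\ref{thm:sample}).

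\paragraph{Why the losses multiply.}
Picture the optimal point at the center of a box whose axes and side lengths depend on the data. Let $W_1,\dots,W_d$ be the coordinates of the algorithm's error in the frame of this box, and let $W_0=1$. The quality of the output is $-\log_\kappa\max_j|W_j|$ for a large number $\kappa$. This function is quasi-concave. It keeps sensitivity one even if a single individual can distort the box by a factor of $\kappa$, and we allow two distortions.

The first is a shear, which adds a multiple of $W_{j-1}$ to $W_j$. To hide the shears, the algorithm must make $|W_j|\ge|W_{j-1}|$ for every $j$. The second stretches or shrinks all odd axes at once, which shifts $d/2$ of the numbers $\log_\kappa|W_j/W_{j-1}|$ by $\pm1$. To hide that many simultaneous shifts, the algorithm must make these numbers of order $\sqrt d$ in absolute value. Because of the shears none of the numbers is negative, so they cannot cancel. Their sum $\log_\kappa|W_d|$ is therefore of order $d^{3/2}$.

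Section~\ref{sec:graph} proves this on a finite graph of boxes. Sections~\ref{sec:tukey} and~\ref{sec:sample} encode the vertices of the graph as databases, in two different ways.

\subsection{Other Related Work}

In one dimension, \citet{BNS16} gave the private optimizer for quasi-concave functions on which the method is built. \citet{BNSV15} proved that a dependence on $\log^*|X|$ is necessary, and \citet{CLNSS23} proved that for general quasi-concave functions it must be exponential. \citet{NTY25} avoid the exponential for center points, using $\tilde O(d^{5.5}\log^*|X|)$ records, and \citet{KT26} learn halfspaces from $\tilde O(d^{2.5}\log^*|X|)$ examples. Faster algorithms for finding a point in the convex hull were given by \citet{KSS20} and \citet{KMMST24}. \citet{GLSUZ26} show that an unknown covariance makes private mean estimation harder. As in our work, the difficulty there is that the shape of the required noise depends on the data.

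Several of our tools have earlier sources. Averaging over triangular matrices is a finite form of the Hunt--Stein argument in statistics (see \citealp{Kie57}). Claim~\ref{cl:monotone} re-randomizes one linear relation, in the spirit of the lower bound of \citet{BMNS19}. The correlation test in Theorem~\ref{thm:graph} is a simple fingerprinting attack \citep{BUV14,DSSUV15}, and the use of group privacy to gain $\sqrt{\log(1/\delta)}$ is due to \citet{SU16}. Our encodings pass to a homology cover of a graph, a device used for metric embeddings by \citet{AGS12}. The coloring in Lemma~\ref{lem:encode} is modeled on the acyclic colorings of \citet{AMR91}, and the function in Section~\ref{sec:sample} is a variant of inverse sensitivity \citep{AD20}.

\section{Preliminaries}

\paragraph{Notations.}
A database is a multiset of $m$ records. We write $\dist(S,S')$ for the number of replacements needed to turn $S$ into $S'$, and $\dist(v,w)$ for distance in a graph. We let $[n]=\{1,\dots,n\}$. Coordinates of $\R^{n+1}$ are numbered $0,\dots,n$, and $e_0,\dots,e_n$ is its standard basis. The constants in our bounds, including those implicit in ``sufficiently large $d$'', are absolute.

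\subsection{Preliminaries from Differential Privacy}

Definition~\ref{def:dp} makes sense for algorithms whose input is a vertex of a graph, with adjacent vertices as neighbors. Applying it along a path gives \emph{group privacy}: if $\dist(v,w)\le r$, then for every event $T$,
\begin{equation}\label{eq:group}
\Pr[\AAA(v)\in T]\le e^{\eps r}\bigl(\Pr[\AAA(w)\in T]+r\delta\bigr).
\end{equation}
A \emph{task} on a graph specifies a set of correct outputs for each vertex. The task is \emph{$(\eps,\delta)$-hard} if every $(\eps,\delta)$-differentially private algorithm has a vertex at which it is correct with probability less than $1/10$. Private algorithms for the connected components combine into a private algorithm for the whole graph, which gives the following.

\begin{observation}\label{obs:component}
An $(\eps,\delta)$-hard task remains $(\eps,\delta)$-hard on some connected component.
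\end{observation}

\subsection{Private Optimization of Quasi-Concave Functions}

\begin{definition}
Let $Q(S,y)$ be a real function of a database $S$ of size $m$ and a point $y\in\R^d$, and let $Y\subset\R^d$ be finite. We call $Q$ \emph{admissible with candidate set $Y$} if it has the following properties.
\begin{enumerate}
\item It is \emph{quasi-concave}: every set $\{y:Q(S,y)\ge t\}$ is convex.
\item It has \emph{sensitivity one}: $|Q(S,y)-Q(S',y)|\le1$ for all $y$ and all neighboring $S,S'$.
\item For every $S$, the function $Q(S,\cdot)$ attains its maximum at a point of $Y$.
\end{enumerate}
The \emph{loss} of a point $y$ is $\max_{y'}Q(S,y')-Q(S,y)$.
\end{definition}

The coordinate-by-coordinate method gives the following bound. We use it only for comparison.

\begin{proposition}[{\citealp[Section 3]{AAS26}}, following \citealp{BMNS19}]\label{prop:upper}
Let $\beta,\eps,\delta\in(0,1/2)$, and let $Q$ be admissible with a candidate set $Y$ of size at least $2$. There is an $(\eps,\delta)$-differentially private algorithm whose loss, with probability at least $1-\beta$, is
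\[
O\Bigl(\frac{d^{3/2}\,8^{\log^*|Y|}\log^*|Y|\,\sqrt{\log(1/\delta)}}{\eps}\,\log\frac{d\log^*|Y|}{\beta\delta}\Bigr).
\]
\end{proposition}

\subsection{Halfspaces and Tukey Depth}

A halfspace is a closed set $h=\{x:\ip{a_h}{x}\ge b_h\}$ with $a_h\ne0$.

\begin{definition}
Let $X\subset\R^d$ be finite, and let $S$ be a database whose records are sets of one or two points of $X$. Let $N_h(S)$ be the number of records that have a point in $h$. The \emph{Tukey depth} of $x\in\R^d$ is $\td_S(x)=\min_{h\ni x}N_h(S)$.
\end{definition}

By the separation theorem, $\td_S(x)$ is the least number of records whose deletion leaves $x$ outside the convex hull of the remaining points. Hence every set $\{x:\td_S(x)\ge t\}$ is an intersection of convex hulls of subsets of $X$. There are at most $2^{2^{|X|}}$ such intersections. Choosing a point in each nonempty one shows that Tukey depth is admissible with $\log^*|Y|\le\log^*|X|+2$, so Proposition~\ref{prop:upper} applies to it.

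\section{A Hard Task on a Graph of Matrices}\label{sec:graph}

In this section we prove the lower bound from which the others are derived. The input is a triangular matrix $M$, and the goal is to find a vector $x$ with $x_0>0$ for which $\|Mx\|_\infty/x_0$ is not too large.

\subsection{Defining the Graph}

The graph depends on an even number $n=2k$, a set $\Sigma\subseteq\{\pm1\}^k$, and integers $r,\ell\ge1$ and $q_0\ge2$. Put
\[
q=q_0^\ell,\qquad R=100kr,\qquad B=150n^3Rq.
\]
A \emph{state} is a pair $v=(\theta,U)$. Here $\theta\in\Z^k$, and $U$ is an $(n+1)\times(n+1)$ lower triangular matrix with ones on the diagonal and entries in $\Z[z,z^{-1}]$, for a formal variable $z$. Set $\eta_{2i-1}=\theta_i$ for $i\in[k]$ and $\eta_j=0$ for even $j$, and define
\[
M_v(z)=\operatorname{diag}(z^{\eta_0},\dots,z^{\eta_n})\,U(z).
\]
We use two operations on states.
\begin{description}
\item[Scaling.] For $s\in\Z^k$, let $v+s=(\theta+s,U)$. This multiplies row $2i-1$ of $M_v(z)$ by $z^{s_i}$, for every $i\in[k]$.
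\item[Shearing.] For $j\in[n]$ and $t\in\Z$, obtain $v^{j,t}$ by adding $tz^{\eta_{j-1}-\eta_j}$ times row $j-1$ of $U$ to row $j$ of $U$. This adds $t$ times row $j-1$ of $M_v(z)$ to its row $j$.
\end{description}

\begin{definition}
The graph $\Gamma$ has vertex set $V$, which consists of the states with $\theta\in[R]^k$ such that, for all $j>i$, the exponents of $U_{ji}$ lie in $[-(j-i)R,(j-i)R]$ and its coefficients lie in $[-B^{j-i},B^{j-i}]$. Whenever both are vertices, $v$ is joined to $v+s$ for $s\in\Sigma$, and to $v^{j,t}$ for $j\in[n]$ and $t=cq_0^{\,i}$, where $1\le c<q_0$ and $0\le i<\ell$.
\end{definition}

The maximum degree of $\Gamma$ is at most $2|\Sigma|+2nq_0\ell$, and $\log|V|\le\poly(n,r,\log q)$. The ranges are chosen so that a random vertex is rarely moved out of $V$.

\begin{claim}\label{cl:boundary}
Let $v$ be uniform in $V$.
\begin{enumerate}
\item For $s\in\Sigma$ we have $\Pr[v+rs\notin V]\le1/100$. If $v+rs\in V$, then $\dist(v,v+rs)\le r$.
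\item For $j\in[n]$ and $0\le t<q$ we have $\Pr[v^{j,-t}\notin V]\le1/(100n)$. If $v^{j,-t}\in V$, then $\dist(v,v^{j,-t})\le\ell$.
\end{enumerate}
\end{claim}

\begin{proof}
Each of the $k$ coordinates of $\theta$ leaves $[R]$ with probability $r/R$, which gives the first probability bound.

For the second, condition on $\theta$ and on row $j-1$ of $U$. Since $|\eta_{j-1}-\eta_j|\le R$, the shear keeps the exponents of $U_{ji}$ in their range. It shifts each coefficient of $U_{ji}$ by a fixed amount of absolute value at most $qB^{j-1-i}$. The coefficient is uniform among $2B^{j-i}+1$ values, so it leaves its range with probability at most $q/(2B)$. Row $j$ has at most $3n^2R$ such coefficients, and $3n^2R\cdot q/(2B)=1/(100n)$.

For the distances, apply $s$ one step at a time, or subtract the base-$q_0$ digits of $t$ one at a time. Every coordinate of $\theta$ and every coefficient of $U$ moves monotonically along the way. So if both ends are in $V$, the intermediate states are as well.
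\end{proof}

Now fix any real $\kappa>1$ and write $M_v=M_v(\kappa)$. The graph itself does not depend on $\kappa$. For a state $v$ and $x\in\R^{n+1}$, let
\[
W_j(v,x)=(M_vx)_j,\qquad\text{so that}\qquad W_0(v,x)=x_0.
\]
The \emph{center} of $v$ is $c_v=M_v^{-1}e_0$. Its coordinate $0$ equals $1$.

\subsection{Hiding a Shear}

The next claim makes no assumption about accuracy. It follows from privacy alone.

\begin{claim}\label{cl:monotone}
Let $\AAA$ be an $(\eps,\delta)$-differentially private algorithm on $\Gamma$ with outputs in $\R^{n+1}$, and suppose that
\begin{equation}\label{eq:cond1}
e^{\eps\ell}\Bigl(\frac2q+\ell\delta\Bigr)\le\frac1{50n}.
\end{equation}
Let $v$ be uniform in $V$ and let $x\leftarrow\AAA(v)$. Then with probability at least $0.97$,
\begin{equation}\label{eq:monotone}
|W_0(v,x)|\le|W_1(v,x)|\le\dots\le|W_n(v,x)|.
\end{equation}
\end{claim}

\begin{proof}
Fix $j\in[n]$, and for a state $w$ let $T(w)=\{x:|W_j(w,x)|<|W_{j-1}(w,x)|\}$. For fixed $w$ and $x$, we have $x\in T(w^{j,t})$ exactly when
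\[
|W_j(w,x)+tW_{j-1}(w,x)|<|W_{j-1}(w,x)|.
\]
This holds for at most two integers $t$.

Let $t$ be uniform in $\{0,\dots,q-1\}$ and independent of $v$. Put $w=v^{j,-t}$, so that $v=w^{j,t}$. By Claim~\ref{cl:boundary} and~\eqref{eq:group},
\[
\Pr[\AAA(v)\in T(v)]\le\frac1{100n}+e^{\eps\ell}\Bigl(\Pr\bigl[w\in V\text{ and }\AAA(w)\in T(w^{j,t})\bigr]+\ell\delta\Bigr).
\]
The pair $(w,t)$ determines $(v,t)$, so it takes each value with probability at most $1/(q|V|)$. Hence the probability on the right is at most its value for independent uniform $w\in V$ and $t$, which is at most $2/q$. By~\eqref{eq:cond1}, the left side is at most $3/(100n)$. A union bound over $j$ completes the proof.
\end{proof}

\subsection{Hiding a Scaling}

Call a nonempty set $\Sigma\subseteq\{\pm1\}^k$ \emph{$(\tau,p)$-balanced} if for every $a\in[-1,1]^k$, a uniform $s\in\Sigma$ satisfies $|\ip sa|\ge\tau\sqrt k$ with probability at most $p$. By Hoeffding's inequality, $\{\pm1\}^k$ is $(\tau,2e^{-\tau^2/2})$-balanced. The rows of a $k\times k$ Hadamard matrix are $(\tau,\tau^{-2})$-balanced, since for them $\mathbb E\ip sa^2=\|a\|_2^2\le k$.

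\begin{theorem}\label{thm:graph}
Suppose that~\eqref{eq:cond1} holds, that $\Sigma$ is $(\tau,p)$-balanced, and that
\begin{equation}\label{eq:cond2}
8\tau\le\sqrt k\qquad\text{and}\qquad e^{\eps r}(p+r\delta)\le\frac1{100}.
\end{equation}
Let $\Delta=\lfloor rk^{3/2}/(16\tau)\rfloor$. Then for every $\kappa>1$, it is $(\eps,\delta)$-hard on $\Gamma$ to find a point in the convex set
\[
K_v=\bigl\{x\in\R^{n+1}:\ x_0>0\text{ and }\|M_vx\|_\infty\le\kappa^\Delta x_0\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\sigma=r\sqrt k/(4\tau)$. Then $r\le\sigma/2$ and $\Delta\le k\sigma/4$. Let $\psi$ round a real number to the nearest point of $[-\sigma,\sigma]$. For a state $v$, define
\[
G_i(v,x)=\log_\kappa\frac{|W_{2i-1}(v,x)|}{|W_{2i-2}(v,x)|},\qquad
\Phi_s(v,x)=\sum_{i=1}^ks_i\,\psi\bigl(G_i(v,x)\bigr),
\]
where $G_i=0$ if the numerator or the denominator vanishes. Let $T_s(v)=\{x:|\Phi_s(v,x)|\ge rk/4\}$. Since $rk/4=\sigma\tau\sqrt k$ and $\Sigma$ is balanced,
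\begin{equation}\label{eq:sound}
\Pr_{s\in\Sigma}[x\in T_s(v)]\le p\qquad\text{for all fixed $v$ and $x$.}
\end{equation}

Suppose that $x\in K_v$ and that $x$ satisfies~\eqref{eq:monotone}. Then no $W_j(v,x)$ vanishes, and the $n$ numbers $\log_\kappa|W_j/W_{j-1}|$ are nonnegative and sum to at most $\Delta\le k\sigma/4$. So at least $k/2$ of the numbers $G_i(v,x)$ lie in $[0,\sigma/2]$. Moreover, $G_i(v+rs,x)=G_i(v,x)+rs_i$. Writing $G_i=G_i(v,x)$, we get
\[
\Phi_s(v+rs,x)-\Phi_s(v,x)=\sum_{i=1}^ks_i\bigl(\psi(G_i+rs_i)-\psi(G_i)\bigr)\ge\frac{rk}2,
\]
because every term is nonnegative, and a term with $G_i\in[0,\sigma/2]$ equals $r$. Therefore $x\in T_s(v)\cup T_s(v+rs)$ for every $s\in\Sigma$.

Now let $\AAA$ be $(\eps,\delta)$-differentially private, and let $v\in V$ and $s\in\Sigma$ be uniform and independent. By~\eqref{eq:sound}, $\Pr[\AAA(v)\in T_s(v)]\le p\le1/100$. Put $w=v+rs$. By Claim~\ref{cl:boundary} and~\eqref{eq:group},
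\[
\Pr[\AAA(v)\in T_s(w)]\le\frac1{100}+e^{\eps r}\Bigl(\Pr\bigl[w\in V\text{ and }\AAA(w)\in T_s(w)\bigr]+r\delta\Bigr).
\]
The pair $(w,s)$ takes each value with probability at most $1/(|V||\Sigma|)$, so by~\eqref{eq:sound} the probability on the right is at most $p$. By~\eqref{eq:cond2}, the left side is at most $2/100$. Adding the probability that~\eqref{eq:monotone} fails, we obtain $\Pr[\AAA(v)\in K_v]\le0.06$.
\end{proof}

\section{Lower Bounds for the Tukey Median}\label{sec:tukey}

We now turn vertices into sets of points. We first give a general reduction, which only needs a few records for each edge of the graph. We then supply these records, once using pairs of points and once using single points.

\subsection{From a Graph to a Database}

\begin{definition}\label{def:blueprint}
A \emph{blueprint} in $\R^d$ on a finite graph, with gap $\Delta$ and width $g$ (both positive integers), consists of the following.
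\begin{itemize}
\item For each vertex $v$, a point $c_v$, an open set $O_v$, and a finite family $\HHH_v$ of halfspaces. The set $P_v=\{x:\ip{a_h}x\le b_h\text{ for all }h\in\HHH_v\}$ must be nonempty, bounded, and contained in $O_v$. We let $\HHH$ be the disjoint union of the families $\HHH_v$.
\item An integer $F(v,h)$ for each vertex $v$ and each $h\in\HHH$.
\item A list $\LLL_{vw}$ of $g$ records for each ordered pair $(v,w)$ of adjacent vertices.
\end{itemize}
For all $h\in\HHH$ and all vertices $v$, we require:
\begin{enumerate}
\item[(i)] If $h\in\HHH_v$, then $F(v,h)=0$.
\item[(ii)] If $c_v\in h$, then $F(v,h)\ge\Delta$.
\item[(iii)] If $w$ is adjacent to $v$, then $N_h(\LLL_{vw})-N_h(\LLL_{wv})=F(w,h)-F(v,h)$.
\item[(iv)] If a point $x$ of some list lies in $h$, then $\ip{a_h}x>\max\{b_h,\ip{a_h}{c_v}\}$.
\end{enumerate}
\end{definition}

The database that encodes $v$ will have $N_0+F(v,h)$ records in each $h\in\HHH$, for a constant $N_0$. We will also make sure that the halfspaces outside $\HHH$ do not make $c_v$ shallow.

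\begin{lemma}\label{lem:reduction}
Let $d\ge3$ and $0<\zeta<1$, and fix a blueprint in $\R^d$ on a connected graph with edge set $E\ne\emptyset$. There are a domain $X\subset\R^d$ and a number $m$, with $|X|,m\le\poly(|E|,|\HHH|,g,d,\Delta,1/\zeta)$, for which the following holds.

Let $\AAA$ be $(\eps,\delta)$-differentially private. Suppose that on every database of $m$ records over $X$, its loss in Tukey depth is less than $\Delta$ with probability at least $1/10$. Then finding a point in $O_v$ is not $(g\eps,\,ge^{g\eps}\delta+\zeta)$-hard. If all records in the lists are single points, then $\AAA$ only needs to handle databases of single points.
\end{lemma}

\begin{proof}
We begin by slightly perturbing the normals $a_h$ so that no two are parallel. A small enough perturbation preserves (i)--(iv). Indeed, a center or a list point outside $h$ stays outside, and a list point inside $h$ satisfies strict inequalities by (iv). It also preserves $P_v\subseteq O_v$. Otherwise there would be perturbations tending to zero, and points outside $O_v$ in the perturbed sets $P_v$. A bounded subsequence of these points would have a limit point in $P_v\setminus O_v$, and an unbounded one would give a direction in which $P_v$ is unbounded. After perturbing, we rescale each pair $(a_h,b_h)$ so that $\|a_h\|_2=1$.

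Fix a root $v_0$, a spanning tree, and an orientation of the edges. Put $J=\lceil1/\zeta\rceil$ and $C=J|E|+1$. The reduction appears in Figure~\ref{fig:reduction}. It uses a fixed database $S_2$, which we construct below.

\begin{figure}[ht]
\begin{center}
\fbox{\parbox{.93\columnwidth}{
\begin{center}\textbf{Algorithm $\AAA_{\rm Graph}$}\end{center}
\textbf{Input:} A vertex $v$.
\begin{enumerate}
\item For each edge $e$ outside the tree, independently choose $f_e$ uniformly from $[J]$.
\item Extend $f$ to the tree edges in the unique way that makes the net flow into each vertex $w$ equal to $\mathbf 1[w=v]-\mathbf 1[w=v_0]$.\\
$(*$ All values $f_e$ are integers, and $|f_e|\le C$. $*)$
\item For each oriented edge $e=(w,w')$, put into $S_1$ exactly $C+f_e$ copies of $\LLL_{ww'}$ and $C-f_e$ copies of $\LLL_{w'w}$.
\item Return $\AAA(S)$, where $S=S_1\cup S_2$.
\end{enumerate}}}
\end{center}
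\caption{Solving a task on a graph with an algorithm for the Tukey median.\label{fig:reduction}}
\end{figure}

\paragraph{Privacy.}
The size of $S_1$ is always $m_1=2Cg|E|$. Let $v$ and $v'$ be adjacent. Take the random flow for $v$, and send one more unit from $v$ to $v'$ along the edge between them. This replaces at most $g$ records. If the edge is in the tree, the result is distributed exactly as the flow for $v'$. Otherwise, the two distributions are at statistical distance $1/J\le\zeta$. By~\eqref{eq:group}, $\AAA_{\rm Graph}$ is $(g\eps,ge^{g\eps}\delta+\zeta)$-differentially private.

\paragraph{The counts in $S_1$.}
Since $f$ is a unit flow from $v_0$ to $v$,
\[
\sum_{e=(w,w')}f_e\bigl(F(w',h)-F(w,h)\bigr)=F(v,h)-F(v_0,h).
\]
By (iii) it follows that $N_h(S_1)=\nu_h+F(v,h)$, where the integer $\nu_h$ depends on neither $v$ nor $f$. Taking the vertex $v$ with $h\in\HHH_v$ shows that $0\le\nu_h\le m_1$.

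\paragraph{The database $S_2$.}
Let $\rho$ exceed every $|b_h|$ and every $\|c_v\|_2$. For each $h\in\HHH$, choose $b_h'<b_h$ such that $\ip{a_h}{c_v}<b_h'$ whenever $c_v\notin h$. We associate with $h$
\begin{itemize}
\item $m_1+\Delta$ \emph{front} segments, with midpoint $b_h'a_h$, and
\item $\nu_h+d|\HHH|+\Delta$ \emph{back} segments, with midpoint $-\rho a_h$.
\end{itemize}
Each of these segments has its own direction $u\in a_h^\perp$, and its endpoints are its midpoint plus and minus $\Lambda u$, for a large number $\Lambda$ fixed below. We choose the directions generically, so that any $d-1$ directions of $h$ span $a_h^\perp$, and no direction of $h$ is orthogonal to $a_{h'}$ for $h'\ne h$. Let $T$ be the total number of segments. The database $S_2$ consists of the $2T$ endpoints, each as a separate record. We let $m=m_1+2T$, and let $X$ consist of these endpoints and the points of the lists.

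For large $\Lambda$, a halfspace $h\in\HHH$ contains no endpoint of its own segments, and exactly one endpoint of every other segment. Hence
\begin{equation}\label{eq:count}
N_h(S)=N_0+F(v,h),\qquad\text{where } N_0=T-m_1-d|\HHH|-2\Delta.
\end{equation}

\paragraph{Utility.}
We claim that if $\Lambda$ is large enough, then $\td_S(c_v)\ge N_0+\Delta$ for every $v$ and every flow $f$ that may be chosen for it. Suppose not. There are finitely many pairs $(v,f)$, so one of them fails along a sequence $\Lambda\to\infty$. Thus there are unit vectors $a_\Lambda$ such that the halfspace $H_\Lambda=\{x:\ip{a_\Lambda}{x-c_v}\ge0\}$ meets fewer than $N_0+\Delta$ records. Passing to a subsequence, we may assume that $a_\Lambda\to a$.

Say that a segment is \emph{hit} if $H_\Lambda$ contains one of its endpoints. For large $\Lambda$, every segment whose direction is not orthogonal to $a$ is hit. Also, $H_\Lambda$ contains every midpoint or list point $x$ with $\ip a{x-c_v}>0$, and a segment whose midpoint lies in $H_\Lambda$ is hit. There are four cases.
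\begin{enumerate}
\item The vector $a$ is parallel to no $a_h$. Then it is orthogonal to at most $d-2$ directions of each $h$, so at least $T-d|\HHH|$ segments are hit.
\item We have $a=-a_h$. Then the back segments of $h$ and the segments of all $h'\ne h$ are hit. Their number is $T-m_1-\Delta$.
\item We have $a=a_h$ and $c_v\notin h$. Then the front segments of $h$ and the segments of all $h'\ne h$ are hit. Their number is $T-\nu_h-d|\HHH|-\Delta$.
\item We have $a=a_h$ and $c_v\in h$. Then the segments of all $h'\ne h$ are hit, and by (iv), $H_\Lambda$ meets every record of $S_1$ that $h$ meets. So it meets at least $N_h(S)=N_0+F(v,h)$ records, and $F(v,h)\ge\Delta$ by (ii).
\end{enumerate}
In each case $H_\Lambda$ meets at least $N_0+\Delta=T-m_1-d|\HHH|-\Delta$ records. This contradiction proves the claim, and we fix such a $\Lambda$.

A point of loss less than $\Delta$ therefore has depth greater than $N_0$. By (i) and~\eqref{eq:count} it lies in no halfspace of $\HHH_v$, so it lies in $P_v\subseteq O_v$.
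\end{proof}

In the next two proofs we assume that $d$ is odd, and put $d=n+1=2k+1$. For even $d$, place the construction for $d-1$ in a hyperplane. Depth within the hyperplane is unchanged, and points outside it have depth zero, so projecting the output onto the hyperplane does not increase the loss.

\subsection{Two Points per Record}

Two records of two points each can compare the absolute values of two linear forms. The next claim uses this to follow a scaling of $k$ rows by replacing only two records.

\begin{claim}\label{cl:pairs}
Fix the graph $\Gamma$ and an integer $\Delta\ge1$. For all sufficiently large $\kappa$, there is a blueprint on $\Gamma$ in $\R^{n+1}$, with gap $\Delta$ and width $2$, in which $O_v=\{x:\|M_vx\|_\infty<\kappa^\Delta x_0\}$.
\end{claim}

\begin{proof}
Let $c_v$ be the center of $v$. Let $\HHH_w$ consist of the halfspaces
\[
\{x:\pm(M_wx)_j\ge\kappa^{\Delta-1/2}\}\quad(0\le j\le n)\qquad\text{and}\qquad\{x:-x_0\ge-1/2\}.
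\]
Then $P_w$ is bounded and contains $c_w$, and it lies in $O_w$ when $\kappa>4$.

The normal of $h\in\HHH_w$ is $a_h=\phi_h(\kappa)$, where $\phi_h(z)$ is plus or minus a row of $M_w(z)$. For every vertex $v$, the row vector $\phi_h(z)M_v(z)^{-1}$ is nonzero and has entries in $\Z[z,z^{-1}]$. Define
\[
F(v,h)=\text{the largest exponent of $z$ that occurs in }\phi_h(z)M_v(z)^{-1}.
\]
There are finitely many of these vectors, and they do not depend on $\kappa$. In the rest of this proof, asymptotic notation refers to $\kappa\to\infty$ with everything else fixed.

If $h\in\HHH_v$, the vector is $\pm e_j$ for some $j$, which gives (i). Its entry $0$, evaluated at $z=\kappa$, is $\ip{a_h}{c_v}$. So if $F(v,h)<\Delta$, then $|\ip{a_h}{c_v}|=O(\kappa^{\Delta-1})$, which is less than $\kappa^{\Delta-1/2}$ for large $\kappa$. The halfspace $\{x:-x_0\ge-1/2\}$ contains no center. This gives (ii).

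Let $v$ and $w$ be adjacent. Then $M_w(z)^{-1}$ is obtained by multiplying $M_v(z)^{-1}$ on the right, either by an invertible constant matrix or by a diagonal matrix with entries in $\{z^{-1},1,z\}$. Hence
\begin{equation}\label{eq:lipschitz}
|F(w,h)-F(v,h)|\le1.
\end{equation}
Choose $\xi\in\R^{n+1}$ so that, for all $v$ and $h$, it is not orthogonal to the coefficient vector of $z^{F(v,h)}$ in $\phi_h(z)M_v(z)^{-1}$. Let $p_v=M_v^{-1}\xi$. Then $|\ip{a_h}{p_v}|=\Theta(\kappa^{F(v,h)})$. So for large $\kappa$, the numbers $|\ip{a_h}{p_w}|$ and $\sqrt\kappa\,|\ip{a_h}{p_v}|$ are distinct, and the first is the larger one exactly when $F(w,h)>F(v,h)$.

Fix such a $\kappa$. For a large $\mu>0$, let $\LLL_{vw}$ consist of the two records
\[
\bigl\{\mu(\sqrt\kappa\,p_v+p_w),\ \mu(\sqrt\kappa\,p_v-p_w)\bigr\}
\qquad\text{and}\qquad
\bigl\{\mu(-\sqrt\kappa\,p_v+p_w),\ \mu(-\sqrt\kappa\,p_v-p_w)\bigr\}.
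\]
None of these four points is orthogonal to any $a_h$. So for large $\mu$ condition (iv) holds, and each of the points lies in $h$ exactly when its inner product with $a_h$ is positive. Thus the two records meet $h$ when
\[
\sqrt\kappa\,\ip{a_h}{p_v}+|\ip{a_h}{p_w}|>0\qquad\text{and when}\qquad-\sqrt\kappa\,\ip{a_h}{p_v}+|\ip{a_h}{p_w}|>0,
\]
respectively. One of these always holds, and both hold exactly when $F(w,h)>F(v,h)$. That is,
\[
N_h(\LLL_{vw})=1+\mathbf 1[F(w,h)>F(v,h)].
\]
Together with~\eqref{eq:lipschitz}, this gives (iii).
\end{proof}

\begin{theorem}\label{thm:pairs}
Let $d$ be sufficiently large, let $0<\eps\le1$ and $0<\delta\le\eps/d^3$, and put $L=\min\{d,\ln(\eps/\delta)\}$. There are $X\subset\R^d$ and $m$, with $|X|,m\le2^{\poly(d/\eps)}$, such that the following holds. Every $(\eps,\delta)$-differentially private algorithm has a database of $m$ records, each of at most two points of $X$, on which its loss in Tukey depth is
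\[
\Omega\Bigl(\frac{d^{3/2}\sqrt L}{\eps}\Bigr)
\]
with probability greater than $9/10$.
\end{theorem}

\begin{proof}
Note that $L\ge3\ln d$ and $\delta\le\eps e^{-L}$. Take $\Gamma$ with
\[
\Sigma=\{\pm1\}^k,\qquad r=\Bigl\lceil\frac L{1000\eps}\Bigr\rceil,\qquad\ell=1,\qquad q_0=d^2.
\]
Let $\tau=\sqrt L/12$ and $p=2e^{-L/288}$. We check the conditions of Theorem~\ref{thm:graph} for the privacy parameters $\eps'=2\eps$ and $\delta'=16\eps e^{-L}$. The left side of~\eqref{eq:cond1} is $O(d^{-2})$. We have $8\tau\le\frac23\sqrt d\le\sqrt k$. Finally,
\[
e^{\eps'r}(p+r\delta')\le e^{2+L/500}\bigl(2e^{-L/288}+16Le^{-L}\bigr),
\]
which is at most $1/100$ for large $d$. So finding a point in $K_v$ is $(\eps',\delta')$-hard, with $\Delta=\Omega(d^{3/2}\sqrt L/\eps)$.

Take $\kappa$ and the blueprint from Claim~\ref{cl:pairs}. Since $O_v\subseteq K_v$, finding a point in $O_v$ is also hard. Restrict the blueprint to a connected component given by Observation~\ref{obs:component}, and apply Lemma~\ref{lem:reduction} with $g=2$ and $\zeta=\eps e^{-L}$. We have $2e^{2\eps}\delta+\zeta\le\delta'$. Hence no $(\eps,\delta)$-differentially private algorithm has loss less than $\Delta$ with probability at least $1/10$ on every database. The bounds on $|X|$ and $m$ follow from $\log|V|\le\poly(d/\eps)$.
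\end{proof}

\subsection{One Point per Record}

With single points we can test whether a linear form vanishes, and this is enough to follow the shears.

\begin{theorem}\label{thm:single}
Let $d$ be sufficiently large, let $0<\eps\le1$ and $0<\delta\le\eps/d^3$, and put $L=\ln(\eps/\delta)$. There are $X\subset\R^d$ and $m$, with $|X|,m\le2^{\poly(d,\log(1/\delta))}$, such that the following holds. Every $(\eps,\delta)$-differentially private algorithm has a database of $m$ points of $X$ on which its loss in Tukey depth is $\Omega(dL/\eps)$ with probability greater than $9/10$.
\end{theorem}

\begin{proof}
Take $\Gamma$ with $\Sigma=\emptyset$, $r=\ell=1$, and $q_0=\lceil e^L\rceil$, and let $\kappa=2$. Put $t=\lceil L/(20\eps)\rceil$. We construct a blueprint with gap $tn$ and width $2t$.

Let $c_w$ be the center of $w$, and let $O_w=\{x:|(M_wx)_n|<x_0\}$. Let $\HHH_w$ consist of the halfspaces
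\[
\{x:\pm(M_wx)_n\ge1/4\},\qquad\{x:-x_0\ge-1/2\},\qquad\{x:\pm(M_wx)_j\ge b\}\quad(0\le j<n),
\]
where $b>0$ is so large that no halfspace of the last kind contains the center of any vertex. Then $P_w$ is bounded, contains $c_w$, and lies in $O_w$.

For $j\in[n]$, let $Z_j(v)=\{x:(M_vx)_i=0\text{ for all }i\ge j\}$. Each of these subspaces contains $c_v$. A shear of row $j$ changes only $Z_j(v)$, since for $j'\ne j$ it preserves the span of rows $j',\dots,n$. Let $F_0(v,h)$ be the number of $j\in[n]$ for which $a_h$ is not orthogonal to $Z_j(v)$. For $h\in\HHH_w$, define
\[
F(v,h)=t\bigl(F_0(v,h)-F_0(w,h)\bigr).
\]
Condition (i) is immediate. If $h\in\HHH_w$ contains $c_v$, then $h$ is of the first kind, so $F_0(w,h)=0$. Also $\ip{a_h}{c_v}\ne0$, so $F_0(v,h)=n$. This gives (ii).

In each subspace $Z=Z_j(v)$, choose a point $p_Z$ such that $\ip{a_h}{p_Z}\ne0$ whenever $a_h$ is not orthogonal to $Z$, and multiply it by a large constant. If $a_h$ is not orthogonal to $Z$, then $h$ contains exactly one of $\pm p_Z$, and that point satisfies (iv). If $a_h$ is orthogonal to $Z$, then $h$ is not of the second kind, because $Z$ contains a center. In this case $b_h>0$, and $h$ contains neither point. For an edge between $v$ and $w$ that shears row $j$, let $\LLL_{vw}$ consist of $t$ copies of $p_{Z_j(w)}$ and $t$ copies of $-p_{Z_j(w)}$. Then (iii) and (iv) hold.

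Let $\eps'=2t\eps\le L/10+2$ and $\delta'=2te^{\eps'}\delta+\delta$. Since $\delta=\eps e^{-L}$ and $L\ge3\ln d$,
\[
e^{\eps'}\Bigl(\frac2q+\delta'\Bigr)=O\bigl(Le^{-4L/5}\bigr)=O(d^{-2}).
\]
So Claim~\ref{cl:monotone} applies with parameters $(\eps',\delta')$. Every point of $O_v$ violates~\eqref{eq:monotone}, so finding such a point is $(\eps',\delta')$-hard. Observation~\ref{obs:component} and Lemma~\ref{lem:reduction}, with $\zeta=\delta$, now give a loss of at least $tn=\Omega(dL/\eps)$. The size bounds follow from $\log|V|\le\poly(d,L)$ and $1/\eps\le1/\delta$.
\end{proof}

\section{A Lower Bound on the Sample Complexity for General Depth Functions}\label{sec:sample}

The databases of Section~\ref{sec:tukey} have records for every edge of $\Gamma$. To bound the sample complexity we need a much shorter encoding. We color the edges, and store one whole color class in each record. The coloring is chosen so that a long path cannot be assembled from a few colors.

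\begin{lemma}\label{lem:encode}
Consider a finite connected graph with maximum degree at most $D$, where $D\ge2$. Let $a\ge1$, $c\ge2$, and $m\ge30aD^{c/(c-1)}$ be integers. Each vertex can be given a distribution over databases of $m$ records from a finite universe, whose possible values we call its \emph{encodings}, such that:
\begin{enumerate}
\item The random encodings of adjacent vertices can be coupled to be neighboring databases.
\item If $S$ encodes $v$, $S'$ encodes $w$, and $\dist(S,S')\le a$, then $\dist(v,w)<ca$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first color the edges with $m$ colors so that every simple path of $ca$ edges has more than $a$ colors. We use the Lov\'asz Local Lemma \citep{AS16}: if each of finitely many bad events has probability at most $p$ and is mutually independent of all but at most $N-1$ of the others, and $epN\le1$, then with positive probability none of them occurs.

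Color the edges independently and uniformly. Put $x=(c-1)a$, so that $a\le x$ and $ca\le2x$. A given path of $ca$ edges has at most $a$ colors with probability at most
\[
\binom ma\Bigl(\frac am\Bigr)^{ca}\le e^a\Bigl(\frac am\Bigr)^x\le\Bigl(\frac e{30}\Bigr)^xD^{-ca}.
\]
An edge lies on at most $ca\,D^{ca}$ such paths. So each path shares an edge with at most $4x^2D^{ca}$ paths, itself included. Since $4ex^2(e/30)^x\le1$ for every integer $x\ge1$, the coloring exists. Let $E_1,\dots,E_m$ be its color classes.

Fix a root $v_0$. To encode $v$, choose a set $A$ of edges uniformly among those whose set of odd-degree vertices is the symmetric difference $\{v_0\}\triangle\{v\}$. Such sets exist because the graph is connected. The database consists of the records $(i,A\cap E_i)$ for $i\in[m]$.

If $e$ is an edge between $v$ and $w$, then $A\mapsto A\triangle\{e\}$ is a bijection between the sets for $v$ and the sets for $w$, and it changes one record. This proves the first item. For the second, let $A$ and $A'$ be the sets behind $S$ and $S'$, and assume that $v\ne w$. The odd-degree vertices of $A\triangle A'$ are exactly $v$ and $w$, so $A\triangle A'$ contains a simple path between them. This path has at most $a$ colors, and hence fewer than $ca$ edges.
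\end{proof}

\begin{theorem}\label{thm:sample}
Let $d$ be sufficiently large, let $0<\eps\le1$, and let $0\le\delta\le\eps d^{-9/4}$. For each of the two settings
\begin{enumerate}
\item[(a)] $t=\Theta(d^{3/2}/\eps)$ and $m=\Theta(d^{7/2}\log^2(d)/\eps)$,
\item[(b)] $t=\dfrac m{d+1}$ and $m=\Theta\Bigl(\dfrac{d^{5/2}}{\eps\log^{5/2}d}\Bigr)$,
\end{enumerate}
there is an admissible function $Q$ on $\R^d$ and databases of $m$ records, with a candidate set of size at most $2^{\poly(d/\eps)}$, such that the following holds. On every database, the maximum of $Q$ equals $t$. Yet every $(\eps,\delta)$-differentially private algorithm has a database on which it returns a point of positive value with probability less than $1/10$.
\end{theorem}

In both settings the condition on $\delta$ covers every $\delta\le1/m$. Setting (a) shows that Proposition~\ref{prop:upper} is tight up to logarithmic factors already for databases of polynomial size. Setting (b) is Theorem~\ref{thm:introSample}. It is also tight up to logarithmic factors, since Proposition~\ref{prop:upper} gives a point of value $m/(2d+2)$ as soon as this value exceeds the loss.

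\begin{proof}
Let $n=2k\le d$ be a power of two and let $c\ge2$ be an integer. Both are chosen at the end, with $n\to\infty$ as $d\to\infty$. Take $\Gamma$ with $\Sigma$ the rows of a $k\times k$ Hadamard matrix, and with
\[
r=\lceil1/\eps\rceil,\qquad\ell=\lceil\ln(200n)\rceil,\qquad q_0=8.
\]
Its maximum degree is at most $D=n+16n\ell=\Theta(n\log n)$. Let $\tau=100$, $p=10^{-4}$, and $\kappa=q$. Condition~\eqref{eq:cond1} holds because $2(e/8)^\ell\le2e^{-\ell}\le1/(100n)$ and $e^\ell\ell\delta=O(n^{-5/4}\log n)$. Condition~\eqref{eq:cond2} holds because $e^{\eps r}\le e^2$ and $r\delta\le2n^{-9/4}$. By Theorem~\ref{thm:graph}, finding a point in $K_v$ is $(\eps,\delta)$-hard, with $\Delta=\Theta(n^{3/2}/\eps)$. We restrict attention to a connected component on which it is hard.

Moving along an edge increases $\|M_vx\|_\infty$ by a factor of at most $\kappa$. For a scaling this is clear. A shear adds at most $q-1$ times one coordinate to another, so it increases the norm by a factor of at most $q=\kappa$. Since $M_vc_v=e_0$, we conclude that
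\begin{equation}\label{eq:near}
\dist(v,w)\le\Delta\quad\Longrightarrow\quad c_v\in K_w.
\end{equation}

\paragraph{The function.}
Let $t=\lfloor\Delta/(2c)\rfloor$ and $m\ge60tD^{c/(c-1)}$, and apply Lemma~\ref{lem:encode} with $a=2t$. For $y\in\R^d$, write $\hat y=(1,y_1,\dots,y_n)$. For every database $S$ of $m$ records, whether or not it is an encoding, define
\[
Q(S,y)=\min\Bigl(\{t\}\cup\bigl\{\dist(S,S'):\ S'\text{ encodes a vertex }w\text{ with }\hat y\notin K_w\bigr\}\Bigr).
\]
By the triangle inequality, $Q$ has sensitivity one. For $0<i\le t$, we have $Q(S,y)\ge i$ exactly when $\hat y\in K_w$ for every $w$ that has an encoding at distance less than $i$ from $S$. This is an intersection of convex conditions, so $Q$ is quasi-concave.

For each vertex $v$ choose a point $y_v$ with $\hat y_v=c_v$, and let $Y$ be the set of these points. Then $|Y|\le|V|\le2^{\poly(d/\eps)}$. If no encoding is at distance less than $t$ from $S$, then $Q(S,\cdot)$ equals $t$ everywhere. Otherwise, let $v$ be a vertex with such an encoding. By Lemma~\ref{lem:encode}, every vertex $w$ with such an encoding satisfies $\dist(v,w)<2ct\le\Delta$. So $Q(S,y_v)=t$ by~\eqref{eq:near}. Thus $Q$ is admissible, and its maximum is always $t$.

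\paragraph{Hardness.}
If $S$ encodes $v$ and $Q(S,y)>0$, then $\hat y\in K_v$. Given an $(\eps,\delta)$-differentially private algorithm, run it on a random encoding of $v$ and map its output $y$ to $\hat y$. By Lemma~\ref{lem:encode}, this is $(\eps,\delta)$-differentially private on the graph. So there are a vertex and an encoding of it on which the value of the output is positive with probability less than $1/10$.

\paragraph{Parameters.}
For (a), let $n$ be the largest power of two that is at most $d$, and take $c=2$ and $m=60tD^2$.

For (b), let $n$ be the largest power of two with $120D\le d+1$, so that $n=\Theta(d/\log d)$. Take $c=1+\lceil\log_2D\rceil$. Then $D^{c/(c-1)}\le2D$, so we may take $m=(d+1)t$. Finally,
\[
t=\Theta\Bigl(\frac{n^{3/2}}{\eps\log d}\Bigr)=\Theta\Bigl(\frac{d^{3/2}}{\eps\log^{5/2}d}\Bigr).\qedhere
\]
\end{proof}

\end{document}
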